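# Implicitly restarted Lanczos methods with memoryless shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicitly restarted Lanczos method can converge slowly when the same shifts recur. Leja shifts prevent this by remembering all earlier shifts. We ask whether such a memory is necessary, and show in exact arithmetic that the answer depends on whether chance is allowed. For any deterministic rule that computes $p$ shifts continuously from the current Lanczos coefficients and avoids the wanted eigenvalues, there are initial vectors for which the shifts nearly repeat for arbitrarily many cycles, provided the matrix has enough distinct eigenvalues. The worst-case cost of such a rule is at least of order $1/(p\gamma)$, where $\gamma$ is the relative gap. In contrast, $p\ge3$ shifts drawn from the arcsine law between the extreme unwanted Ritz values attain the Chebyshev rate asymptotically, almost surely, with no spectral information. Our main result concerns one such shift per cycle, drawn between the largest Ritz value and a known upper bound for the spectrum. With high probability, the best of the first $T$ iterates attains the Chebyshev exponent up to a factor $1-\varepsilon$, once $T$ exceeds $\gamma^{-1/2}$ times a polynomial in $1/\varepsilon$, the number of wanted eigenvalues, and logarithms. The same proof shows that steepest descent with randomly shortened steps attains the worst-case rate of conjugate gradients.

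**Key words.** Lanczos method, implicit restart, polynomial acceleration, random shifts, steepest descent.

**AMS subject classifications.** 65F15, 65F10.

## 1. Introduction

The implicitly restarted Lanczos (IRL) method computes the $k$ smallest eigenvalues of a symmetric matrix $A$, and their eigenvectors, from a Krylov subspace of fixed dimension $k+p$; see [5, 15]. Each cycle multiplies the initial vector by a polynomial in $A$ of degree $p$. The zeros of this polynomial, the shifts, decide how fast the method converges.

Calvetti, Reichel and Sorensen [5] observed that the customary exact shifts may return to nearly the same places in cycle after cycle. They proposed Leja shifts, each of which is placed with regard to all earlier ones, and attributed their success to this memory. They also found it best to let the left endpoint of the interval of shifts follow a current Ritz value.

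We ask what can be achieved when the past is forgotten altogether. A shift rule is called *memoryless* if it uses only the current Lanczos coefficients, constants fixed in advance, and possibly fresh random numbers. In particular, it does not count the cycles. Let $\gamma\le1/2$ be the relative gap between a wanted eigenvalue and an interval containing the unwanted ones. Chebyshev polynomials for the interval reduce the error by a factor $e^{-G}$ per matrix-vector product, where

$$G=\log\frac{1+\sqrt\gamma}{1-\sqrt\gamma},\qquad 2\sqrt\gamma\le G\le3\sqrt\gamma. \tag{1.1}$$

We prove three results, all in exact arithmetic.

1. Recurring shifts are unavoidable for continuous deterministic memoryless rules that avoid the wanted eigenvalues (Theorem 3.1). In the worst case over matrices and initial vectors, such a rule needs more than $\log(1/\eta)/(5p\gamma)$ products to reduce the error by a factor $\eta$.
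2. A random memoryless rule with $p\ge3$ and no parameters attains, almost surely and asymptotically, the Chebyshev rate of the smallest interval containing the unwanted eigenvalues (Theorem 4.2).
3. Given an upper bound for the spectrum, a random memoryless rule with $p=1$ reduces the error by a factor $\eta$ within $\log(\nu/\eta)/((1-\varepsilon)G)$ products with high probability, or within a start-up time if that is larger (Theorem 5.1). Here $\nu$ measures the quality of the initial vector. For fixed $k$ and $\varepsilon$, the start-up time is $\gamma^{-1/2}$ times a power of logarithms. The rule does not know $\gamma$, and the retained Ritz values decrease monotonically.

The third result is the main one. Independent random shifts on a fixed interval fluctuate too much to be reliable in fewer than about $1/\gamma$ steps, even if the interval is the optimal one (Example 5.1). We show that a free left endpoint corrects these fluctuations. The current vector itself thus supplies the memory.

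We remark that cyclic behavior of restarted methods was analyzed for gradient iterations by Akaike [1] and Forsythe [9]; see [7] for the recent resolution of Forsythe's conjecture. These works treat particular rules. Topological obstructions for continuous shift strategies in the full QR algorithm are studied by Leite, Saldanha and Tomei [12]. Bounds for polynomial restarting in terms of a given filter appear in [3], and Breuer [4] designs filters that break the stagnation of Ritz values. Casulli, Kressner and Shao [6] obtain convergence guarantees by replacing polynomial restarts with rational Krylov compression.

The use of the arcsine law for relaxation parameters is not new. Pronzato, Zhigljavsky and Bukina [13, 16] attain the Chebyshev rate asymptotically with arcsine distributed sequences and running estimates of the spectral interval. Kalousek [11] and Altschuler and Parrilo [2] analyze independent random step lengths with a fixed distribution. Raydan and Svaiter [14] observed that random relaxation greatly speeds up steepest descent. We know of no earlier proof that a memoryless descent method attains the Chebyshev rate after about $\gamma^{-1/2}$ steps, up to logarithms.

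Section 2 collects notation and identities. Section 3 treats deterministic rules. Section 4 describes two algorithms with random shifts and determines the asymptotic rate of the first. Section 5 bounds the cost of the second and applies the bound to linear systems. Section 6 contains concluding remarks.

## 2. The implicitly restarted Lanczos method

The iteration never leaves the smallest invariant subspace that contains the initial vector $v$. We restrict $A$ to this subspace. Its eigenvalues $\lambda_1<\dots<\lambda_n$ are then simple, and the components $v(i)=u_i^Tv$ along orthonormal eigenvectors $u_i$ are nonzero. The wanted indices are $[k]=\{1,\dots,k\}$.

Let $l=k+p<n$. For $r\le n$, the Lanczos process yields an orthonormal basis $V_r$ of

$$\mathcal K_r(v)=\operatorname{span}\{v,Av,\dots,A^{r-1}v\}$$

and a tridiagonal matrix $H_r=V_r^TAV_r$ with positive subdiagonal. The IRL method maintains the factorization

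$$AV_l=V_lH+fe_l^T,\qquad H=H_l,\qquad\beta=\|f\|. \tag{2.1}$$

The eigenvalues $\theta_1<\dots<\theta_l$ of $H$ are the Ritz values. They satisfy $\lambda_i\le\theta_i<\lambda_n$, and an eigenvalue of $A$ lies strictly between any two of them.

A cycle with shifts $z_1,\dots,z_p$ costs $p$ products with $A$. It produces the factorization (2.1) for the vector $\prod_i(A-z_iI)v$; see [5, Section 2]. We write $v_t$ for the vector after $t$ cycles. Its scaling is immaterial.

For a set $S$ of $r$ indices, let

$$\mu(S;v)=\prod_{i\in S}|v(i)|\prod_{i,i'\in S,\ i<i'}(\lambda_{i'}-\lambda_i),\qquad P_r(S)=\frac{\mu(S;v)^2}{\sum_{|S'|=r}\mu(S';v)^2}.$$

Up to sign, $\mu(S;v)$ is a maximal minor of $(v,\dots,A^{r-1}v)$ in the eigenvector basis, and $P_r(S)$ is the squared corresponding minor of $V_r$. The Cauchy–Binet formula gives the classical identities

$$\det(xI-H_r)=\sum_SP_r(S)\prod_{i\in S}(x-\lambda_i), \tag{2.2}$$

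$$\|V_r^Tu_i\|^2=\sum_{S\ni i}P_r(S). \tag{2.3}$$

We measure errors in the retained space $\mathcal K_k(v)$. Let $L_1,\dots,L_k$ be the Lagrange polynomials for the nodes $\lambda_1,\dots,\lambda_k$. The vector $L_j(A)v/v(j)$ belongs to $\mathcal K_k(v)$, and its distance from $u_j$ is

$$E_j(v)=\frac1{|v(j)|}\Big(\sum_{i>k}L_j(\lambda_i)^2v(i)^2\Big)^{1/2}. \tag{2.4}$$

The sum $\sum_jE_j(v)^2$ equals the sum of the squared tangents of the principal angles between $\mathcal K_k(v)$ and the wanted invariant subspace. The product of the secants of these angles is

$$\nu(v)=P_k([k])^{-1/2}.$$

For an interval $K=[a,b]$, let $g_K$ be the Green function of its complement with pole at infinity. It vanishes on $K$ and equals $\operatorname{arcosh}(|2x-a-b|/(b-a))$ at other real points. If $\lambda<a$ and $\gamma=(a-\lambda)/(b-\lambda)$, then $g_K(\lambda)$ is the number $G$ in (1.1).

An *arcsine variable* is $\xi=\sin^2(\pi U/2)$ with $U$ uniform on $[0,1]$. Its law is the equilibrium measure of $[0,1]$, so

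$$\mathbf E\log|a+(b-a)\xi-x|=\log\frac{b-a}4+g_K(x). \tag{2.5}$$

We have $\mathbf P(\xi\le s)\ge(2/\pi)\sqrt s$ for $0\le s\le1$, and any interval of length $s$ has probability at most $C\sqrt s$. Consequently,

$$\mathbf E\exp\Big(\tfrac13\Big|\log\frac{|\xi-x|}{\max\{1,|x|\}}\Big|\Big)\le C,\qquad x\in\mathbf R. \tag{2.6}$$

Unless otherwise stated, $C$ and $c$ denote positive absolute constants whose values may change.

## 3. Deterministic shift selection

Fix $A$, and let $\mathcal H$ be the closure of the set of pairs $(H,\beta)$ that occur in (2.1) as $v$ varies. This set is compact. A *continuous rule* is a continuous map $F:\mathcal H\to\mathbf R^p$ none of whose components takes any of the values $\lambda_1,\dots,\lambda_k$. The last condition holds automatically if all shifts are at least $\theta_{k+1}$.

The map $F$ may be designed with full knowledge of $A$. Exact shifts form a continuous rule. So do Chebyshev shifts for $[\theta_{k+1},\theta_l]$, and for $[\theta_{k+1},b]$ with a fixed $b\ge\lambda_n$.

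**Theorem 3.1.** *Let $n\ge k+2p+1$, and let $F$ be a continuous rule. There are a monic polynomial $\psi$ of degree $p$ and initial vectors $v^N$, with $\nu(v^N)\to1$, such that for each fixed $t$ the polynomial applied in cycle $t$ tends to $\psi$ as $N\to\infty$. Moreover,*

$$\lim_{N\to\infty}\frac{E_j(v_t^N)}{E_j(v^N)}=\Big(\frac{\max_{i>k}|\psi(\lambda_i)|}{|\psi(\lambda_j)|}\Big)^t,\qquad 1\le j\le k. \tag{3.1}$$

*Proof.* Choose a closed cube containing $F(\mathcal H)$. For $z$ in the cube, let $\psi_z(x)=\prod_i(x-z_i)$, and let $M=1+\max_{z,i}|\psi_z(\lambda_i)|$. Define

$$v^{N,z}(i)=\begin{cases}(M+k+1-i)^N,&i\le k,\\ (|\psi_z(\lambda_i)|+1/N)^N,&i>k.\end{cases}$$

The shifts that $F$ assigns to $v^{N,z}$ depend continuously on $z$ and lie in the cube. By Brouwer's theorem, they equal $z$ for some $z=z^N$. Put $v^N=v^{N,z^N}$. Pass to a subsequence along which $z^N\to z\in F(\mathcal H)$, and set $\psi=\psi_z$. Then $\psi(\lambda_j)\ne0$ for $j\le k$. By (2.4), all $E_j(v^N)$ tend to zero, so $\nu(v^N)\to1$.

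The numbers $v^N(i)^{1/N}$ converge to limits $c_i$. We have $c_1>\dots>c_k>M$, and $c_i=|\psi(\lambda_i)|<M$ for $i>k$. At most $p$ of the limits vanish, so at least $l+1$ are positive.

Fix $r\le l+1$. The distribution $P_r$ of $v^N$ concentrates on the sets $S$ that maximize $\prod_{i\in S}c_i$. For $r\le k$ the only such set is $[r]$, and for $r>k$ all such sets contain $[k]$. In either case, $\prod_{i\in S}|\psi(\lambda_i)|$ has the same positive value on all maximizing sets.

Suppose that the polynomials of the first $t$ cycles tend to $\psi$. This is true for $t=1$. Their product $\Psi^N$ tends to $\psi^t$. The distribution $P_r$ of $v_t^N$ arises from that of $v^N$ by multiplication with $\prod_{i\in S}\Psi^N(\lambda_i)^2$ and normalization. These multipliers are bounded and have a common positive limit on the maximizing sets. Hence no breakdown occurs for large $N$, and the difference of the two distributions tends to zero.

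By (2.2), the same holds for the difference of the characteristic polynomials of $H_r$, for all $r\le l+1$. These polynomials determine $(H,\beta)$ continuously through the three-term recurrence. Since $F$ is uniformly continuous, the shifts of cycle $t+1$ tend to $z$. This completes the induction.

Finally, the sum in (2.4) for $v^N$ concentrates on those $i>k$ for which $|\psi(\lambda_i)|$ is largest. This gives (3.1). □

Let $x_0,\dots,x_q$ be the extreme points of the Chebyshev polynomial of degree $q$ for an interval $K$, and let $\ell_0,\dots,\ell_q$ be their Lagrange polynomials. For real $\lambda\notin K$ and $\deg\psi\le q$,

$$|\psi(\lambda)|\le\sum_i|\ell_i(\lambda)|\,|\psi(x_i)|,\qquad\sum_i|\ell_i(\lambda)|=\cosh(q\,g_K(\lambda)). \tag{3.2}$$

**Corollary 3.2.** *In Theorem 3.1, suppose that the unwanted eigenvalues include the $p+1$ Chebyshev extreme points of $[\lambda_{k+1},\lambda_n]$. Let $j\le k$ be such that $\gamma=(\lambda_{k+1}-\lambda_j)/(\lambda_n-\lambda_j)\le1/2$. For every $0<\eta<1$, there is an initial vector with $\nu(v)\le2$ for which more than*

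$$\frac{2\log(1/\eta)}{pG^2}\ge\frac{\log(1/\eta)}{5p\gamma}$$

*matrix-vector products are needed to reduce $E_j$ by the factor $\eta$.*

*Proof.* By (3.2), the limit (3.1) is at least $\cosh(pG)^{-t}$, which exceeds $\exp(-tp^2G^2/2)$ for $t\ge1$. For large $N$, the error ratio therefore exceeds $\eta$ for all $t\le2\log(1/\eta)/(pG)^2$. Each cycle costs $p$ products. □

This is a worst-case statement. It does not exclude fast convergence of a continuous rule from most initial vectors.

## 4. Algorithms based on random shifts

Our first algorithm replaces the unwanted Ritz values by random points of the interval that they span. We omit stopping tests.

**Algorithm 4.1.** IRL with random shifts.

*Input:* $A$, $k$, $p\ge3$, $v$.

1. Compute the factorization (2.1).
2. Compute the Ritz values and draw independent arcsine variables $\xi_1,\dots,\xi_p$.
3. Carry out a cycle with the shifts $z_i=\theta_{k+1}+\xi_i(\theta_{k+p}-\theta_{k+1})$. Go to 2.

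**Theorem 4.2.** *Let $p\ge3$, $n>k+p$ and $K=[\lambda_{k+1},\lambda_n]$. Almost surely, Algorithm 4.1 satisfies*

$$\lim_{t\to\infty}E_j(v_t)^{1/(pt)}=\exp(-g_K(\lambda_j)),\qquad1\le j\le k.$$

*Proof.* Constants in this proof may depend on $A$. Let $I_t\subset K$ be the interval $[\theta_{k+1},\theta_l]$ of $v_t$, and write $g_t=g_{I_t}$. Since $p\ge3$, each $I_t$ contains two eigenvalues. The functions $g_t$ are therefore uniformly bounded and equicontinuous on $[\lambda_1,\lambda_n]$.

Put $Y_i(t)=\sum_{s<t}g_s(\lambda_i)$. By (2.5), (2.6) and the strong law for martingales with bounded conditional variances, almost surely

$$\log|v_t(i)|=a_t+pY_i(t)+o(t),\qquad1\le i\le n, \tag{4.1}$$

where $a_t$ does not depend on $i$. Fix a realization with this property. The maximum principle gives

$$0\le g_t(\lambda_j)-g_K(\lambda_j)\le g_t(\lambda_{k+1})+g_t(\lambda_n).$$

In view of (2.4), it suffices to show that $Y_i(t)=o(t)$ for all $i>k$.

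We use a fluid limit, as is customary in queueing theory [8]. Interpolate the $Y_i$ linearly. The functions $\tau\mapsto Y_i(N\tau)/N$ are uniformly Lipschitz on $[0,1]$. Let $y_1,\dots,y_n$ be their uniform limits along a subsequence, and put $R=\max_{i>k}y_i$. We must show that $R=0$.

At almost every $\tau$, all $y_i$ are differentiable, and any two with equal values have equal derivatives. Fix such a $\tau$, and let $B=\{i:y_i(\tau)\ge R(\tau)\}$. By (4.1), for $t/N$ in a small fixed neighborhood of $\tau$, every component of $v_t$ outside $B$ is exponentially smaller than every component in $B$. The following estimates hold uniformly for these $t$.

*Case 1: $|B|>l$.* The distribution $P_l$ concentrates on subsets of $B$. Let $i'<i$ be the two largest indices in $B$. Both exceed $k$, so $y_{i'}$ and $y_i$ have derivative $R'(\tau)$. By (2.3), the Rayleigh quotient is at most $\lambda_{i'}+o(1)$ on the vectors of $\mathcal K_l(v_t)$ orthogonal to $u_i$. Hence

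$$\theta_{k+1}\le\theta_{l-1}\le\lambda_{i'}+o(1).$$

If $\lambda_{i'}\le\theta_l$, then $g_t(\lambda_{i'})=o(1)$. Otherwise both eigenvalues lie to the right of $I_t$, and $g_t(\lambda_i)-g_t(\lambda_{i'})$ is bounded below by a positive constant. In either event, $g_t(\lambda_{i'})\le(1-c)g_t(\lambda_i)+o(1)$. Thus $0\le R'(\tau)\le(1-c)R'(\tau)$, and $R'(\tau)=0$.

*Case 2: $|B|\le l$.* Now $P_l$ concentrates on supersets of $B$. By (2.2), each $\lambda_i$ with $i\in B$ is within $o(1)$ of a Ritz value. Choose $i\in B$ with $i>k$. Since $g_t$ is nonincreasing on $(-\infty,\theta_l]$, we have $g_t(\lambda_i)\le g_t(\lambda_{k+1})+o(1)$. Thus $R'(\tau)\le y_{k+1}'(\tau)$.

In both cases $R'\le y_{k+1}'$, so $R=y_{k+1}$ identically. Also $y_j\ge y_{k+1}$ for $j\le k$, so $B$ always contains $[k+1]$. In Case 2 this forces $\theta_{k+1}=\lambda_{k+1}+o(1)$, whence $R'(\tau)=y_{k+1}'(\tau)=0$. Therefore $R'=0$ almost everywhere, and $R=0$. □

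Theorem 4.2 does not say how soon the rate is attained. We obtain such a bound for the next algorithm, which has $p=1$ and moves the exact shift by a random amount toward an upper bound for the spectrum.

**Algorithm 4.3.** IRL with a randomly relaxed exact shift.

*Input:* $A$, $k$, $v$, and a number $b\ge\lambda_n$.

1. Compute the factorization (2.1) with $p=1$.
2. Compute the largest Ritz value $\theta_{k+1}$ and draw an arcsine variable $\xi$.
3. Carry out a cycle with the shift $z=\theta_{k+1}+\xi(b-\theta_{k+1})$. Go to 2.

For any fixed value of $\xi$, this is a continuous rule, to which Section 3 applies.

The eigenvalues of $H_k$ never increase in Algorithm 4.3. Indeed, in the basis $V_{k+1}$, the new retained space is the image of the old one under the positive definite matrix $zI-H$. Multiplication by this matrix does not increase any Rayleigh quotient of $H$, and the claim follows from the minimax principle.

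## 5. The number of matrix-vector products

For $\gamma,\varepsilon,\delta\in(0,1/2]$, let $G$ be given by (1.1), and define

$$T_0=\frac1{\sqrt\gamma}\Big(\frac{k+1}{\varepsilon}\log\frac n{\gamma\delta}\Big)^{C_0}. \tag{5.1}$$

Here $C_0$ is a sufficiently large absolute constant, which we have not tried to make small.

**Theorem 5.1.** *Let $n\ge k+2$, $b\ge\lambda_n$ and $j\le k$. Let $\gamma,\varepsilon,\delta\in(0,1/2]$, with $\gamma\le(\lambda_{k+1}-\lambda_j)/(b-\lambda_j)$. For every initial vector $v$ with nonzero components and every integer $T\ge T_0$, Algorithm 4.3 satisfies*

$$\min_{t\le T}E_j(v_t)\le\nu(v)\,e^{-(1-\varepsilon)TG}\,E_j(v)$$

*with probability at least $1-\delta$.*

The bound is uniform over all vectors with $\nu(v)\le2$, so it covers those of Corollary 3.2. Two examples put it in perspective.

*Example 5.1.* Let $\lambda_j=0$, $\lambda_{k+1}=\gamma$ and $\lambda_n=1$. Draw all shifts independently from the arcsine law on the exact interval $[\gamma,1]$. The logarithm of the amplification of $v(n)/v(j)$ after $T$ steps is a sum of $T$ independent terms with mean $-G$. Their variance is bounded below and their third absolute moment is bounded above, uniformly in $\gamma\le1/2$. By the Berry–Esseen theorem, this unwanted component has grown with probability close to $1/2$ whenever $1\ll T\ll1/\gamma$. □

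*Example 5.2.* The exponent $G$ cannot be improved by any shift rule, with or without memory. This is the classical sharpness argument; cf. [10]. Let the unwanted eigenvalues be the points $x_i$ of (3.2) with $q=T$. Choose $v$ so that the terms of the sum in (2.4) are proportional to $|\ell_i(\lambda_j)|$. By (3.2) and the Cauchy–Schwarz inequality, $E_j(\psi(A)v)\ge E_j(v)/\cosh(TG)$ for all $\psi$ of degree at most $T$. □

We turn to the proof of Theorem 5.1. After an affine change of variable, we may assume that $\lambda_j=0$ and $b=1$. Until the end of the proof of Proposition 5.4, we only use

$$\gamma\le\lambda_{k+1}<1,\qquad\lambda_n\le1,\qquad k\ge0,\qquad n\ge k+1. \tag{5.2}$$

If $n=1$, replace $n$ by $2$ in all logarithms.

From now on, $\theta_t\in[\gamma,1)$ denotes the largest Ritz value for $\mathcal K_{k+1}(v_t)$. The shift applied to $v_t$ is $z_t=\theta_t+(1-\theta_t)\xi_t$, and $\mathbf E_t$ is the expectation conditional on $z_0,\dots,z_{t-1}$. We scale the vectors so that $v_{t+1}=(I-A/z_t)v_t$, and put

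$$\phi_{s,t}(x)=\prod_{s\le r<t}|1-x/z_r|,\qquad\Lambda=10(k+1)\log(nT/\delta).$$

Write $g_\theta=g_{[\theta,1]}$. For $x\le\theta$,

$$g_\theta(x)=\int_x^\theta\frac{dy}{\sqrt{(\theta-y)(1-y)}}\le2\sqrt{\frac{\theta-x}{1-\theta}}. \tag{5.3}$$

By (2.5), the expected damping at a point $x\in[0,1]$ is

$$d_t(x):=-\mathbf E_t\log|1-x/z_t|=g_{\theta_t}(0)-g_{\theta_t}(x)\ge\frac{\min\{x,\theta_t\}}{\sqrt{\theta_t}}. \tag{5.4}$$

It is nondecreasing in $x$. Differentiation of (2.5) at $x=0$ gives $\mathbf E_t(1/z_t)=1/\sqrt{\theta_t}$.

The first lemma shows that the fluctuations about this mean are small near the origin.

**Lemma 5.2.** *For fixed $x\in[0,1]$ and $s<t$, with probability at least $1-2e^{-\Lambda}$,*

$$\Big|\log\phi_{s,t}(x)+\sum_{s\le r<t}d_r(x)\Big|\le C\Big(\sqrt{(t-s)\sqrt x\,\Lambda}+\Lambda\Big). \tag{5.5}$$

*Proof.* Fix $\theta$, and let $X=\log|1-x/z|$ with $z=\theta+(1-\theta)\xi$. We claim that for some number $a$,

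$$\mathbf E\,(X-a)^2e^{|X-a|/8}\le C\sqrt x.$$

For $x\ge1/4$, apply (2.6) to $\log|z-x|$ and $\log z$, and use the Cauchy–Schwarz inequality. For $x<1/4$ and $\theta\ge1/2$, we have $|X|\le4x$.

In the remaining case, $z$ falls in any interval of length $h$ with probability at most $C\sqrt h$. If $|X|>u$ with $0<u<1$, then $z<2x/u$. If $|X|>u\ge1$, then $z<xe^{-u}$ or $|z-x|<2xe^{-u}$. These events have probabilities at most $C\sqrt{x/u}$ and $C\sqrt x\,e^{-u/2}$, respectively. Integration proves the claim with $a=0$.

Taylor's formula now yields $\mathbf Ee^{u(X-\mathbf EX)}\le\exp(Cu^2\sqrt x)$ for $|u|\le1/8$, uniformly in $\theta$. Successive conditioning and Chernoff's bound give (5.5). □

Far from the origin, the fluctuations exceed the gain $TG$ that we seek. A distant component that has grown raises $\theta_t$, and so interrupts the damping near the origin. The next lemma will show that such interruptions take little time. The idea is that a noticeable component cannot linger at an intermediate size. The random shifts soon either make it negligible, or make it so large that $\theta_t$ rises far enough to damp it quickly.

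Fix $0<D<1$ and $Y\ge1$, and set $\alpha=1/\Lambda$ and $\rho=(\alpha/100)^2$. Let

$$J=\{i:\lambda_i<-\rho^3D\},$$

and let $\Pi$ be the spectral projector of $A$ for $[-\rho^3D,\rho^3D]$. Define $r_t$ as the largest $r\in[0,1]$ for which there are $y\in\mathcal K_{k+1}(v_t)$ and $\lambda_i\in(D,2D]$ with

$$y(i)=1,\qquad y(i')=0\ \text{ for }i'\in J,\qquad r\|\Pi y\|\le1. \tag{5.6}$$

If there is no such pair, put $r_t=0$. Finally, let

$$c_t=\frac{\min\{D,\theta_t\}}{\sqrt{\theta_t}}\le1,\qquad\Gamma_t=\sum_{s<t}c_s,\qquad W_t=\log\phi_{0,t}(-\rho^3D).$$

Both $\Gamma_t$ and $W_t$ are nondecreasing. Call a time $t\le T$ *marked* if

$$\theta_t\le3D,\qquad\Gamma_t\le Y,\qquad\text{and either }\ r_t\ge e^{-\Lambda}\ \text{ or }\ W_t\le Y.$$

**Lemma 5.3.** *With probability at least $1-e^{-\Lambda}$, there are at most $C\Lambda^9Y/\sqrt D$ marked times.*

*Proof.* Suppose that $r_t>0$. Let $y$ and $x=\lambda_i$ realize (5.6) with $r=r_t$. Testing (5.6) at time $t+1$ with $(z_tI-A)y/(z_t-x)$ shows that

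$$r_{t+1}\ge\min\{1,r_t\sigma\},\qquad\sigma=\frac{|z_t-x|}{z_t+\rho D}\le\frac2\rho.$$

First let $\theta_t<\rho^3D$. The Rayleigh quotient of $y$ is at most $\theta_t$, so

$$0>y^T(A-\rho^3DI)y\ge(1-\rho^3)D-2\rho^3D\|\Pi y\|^2.$$

Hence $r_t\le\rho/2$, and $r_{t+1}\ge r_t\sigma$. By (2.5) and (5.3),

$$\mathbf E_t\log\sigma=-g_{\theta_t}(-\rho D)\ge-3\sqrt{\rho D}.$$

If $\xi_t\le D/5$, then $z_t\le D/4$ and $\sigma\ge2$. This has probability at least $\sqrt D/4$. The inequality $e^u\ge1+u+\frac12\max\{u,0\}^2$ therefore gives

$$\mathbf E_t\sigma^\alpha\ge1-3\alpha\sqrt{\rho D}+\tfrac18(\alpha\log2)^2\sqrt D.$$

By the choice of $\rho$,

$$\mathbf E_tr_{t+1}^\alpha\ge r_t^\alpha\big(1+\alpha^2\sqrt D/40\big)\qquad\text{if }\theta_t<\rho^3D. \tag{5.7}$$

Next let $\theta_t\ge\rho^3D$. We always have $\min\{1,\sigma\}^\alpha\ge1-3D/z_t$. Hence

$$\mathbf E_tr_{t+1}^\alpha\ge r_t^\alpha-\frac{3D}{\sqrt{\theta_t}}\ge r_t^\alpha-3\rho^{-3}c_t\qquad\text{if }\theta_t\ge\rho^3D. \tag{5.8}$$

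Both (5.7) and (5.8) are trivial when $r_t=0$. It follows that

$$Z_t=r_t^\alpha+4\rho^{-3}\Gamma_t+\rho^{-3}\min\{W_t,Y+1\}$$

is a nonnegative submartingale.

At a marked time, the expected increment of $Z_t$ is at least $c\alpha^2\sqrt D$. There are three cases.

- If $W_t\le Y$, then with probability at least $(2/\pi)\sqrt D$ we have $z_t\le4D$. The last term of $Z_t$ then increases by at least $1/5$.
- If $\rho^3D\le\theta_t\le3D$, then (5.8) leaves an expected increment of at least $\rho^{-3}c_t\ge\sqrt{D/3}$.
- Otherwise $r_t^\alpha\ge1/e$, and (5.7) applies.

Stop the process when $\Gamma_t$ first exceeds $Y$. No marked time occurs from then on, and the stopped process is bounded by $1+5\rho^{-3}(Y+1)$. By optional stopping, the conditional expectation of the number of marked times from any stopping time on is at most an integer $m\le C\Lambda^8Y/\sqrt D$. By Markov's inequality, each further group of $2m$ marked times occurs with conditional probability at most $1/2$. The probability of $\lceil2\Lambda\rceil$ such groups is at most $e^{-\Lambda}$. □

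We now follow a volume that controls the error from the first step on. For $|S|=k+1$, define

$$\omega_t(S)=\frac{\mu(S;v_t)}{\prod_{i\le k}\phi_{0,t}(\lambda_i)},\qquad Q_t=\Big(\sum_S\omega_t(S)^2\Big)^{1/2}.$$

For $k=0$, this is simply $Q_t=\|v_t\|$.

**Proposition 5.4.** *Assume (5.2) and $T\ge T_0$. With probability at least $1-\delta$,*

$$\min_{t\le T}Q_t\le\gamma\,e^{-(1-\varepsilon)TG}Q_0.$$

*Proof.* It suffices to obtain the exponent $1-7\varepsilon$ for $\varepsilon\le1/14$, since replacing $\varepsilon$ by $\varepsilon/7$ only changes $C_0$. With a large absolute constant $C_1$, put

$$R=C_1\Lambda^{11}/\varepsilon,\qquad D_0=R^2\gamma,\qquad h=\varepsilon^2\gamma.$$

Since $\Lambda$ grows only logarithmically with $T$, a sufficiently large $C_0$ ensures that, for all $T\ge T_0$,

$$T\sqrt\gamma\ge R^9,\qquad\log(1/\gamma)\le\varepsilon TG. \tag{5.9}$$

We work on the event that (5.5) holds for all eigenvalues in $[0,1]$ and all $0\le s<t\le T$. Its complement has probability at most $2nT^2e^{-\Lambda}\le\delta/2$.

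*Step 1. Visible eigenvalues.* Call $S$ *visible* at time $t$ if $\omega_t(S)\ge e^{-\Lambda}Q_t$. Visible sets exist, because there are at most $n^{k+1}$ sets in all. Let $x_t$ be the largest eigenvalue whose index lies in a visible set, and let $S_t$ be such a set. Since $|S_t|=k+1$, we have $x_t\ge\gamma$.

By (2.3), a unit vector of $\mathcal K_{k+1}(v_t)$ has total squared weight at most $n^{k+2}e^{-2\Lambda}\le T^{-2}\le h$ on the eigenvalues above $x_t$. Therefore

$$\theta_t\le x_t+h. \tag{5.10}$$

For $s<t$ and $S=S_t$,

$$\frac{Q_t}{Q_s}\le e^\Lambda\frac{\omega_t(S)}{\omega_s(S)}=e^\Lambda\,\frac{\prod_{i\in S\setminus[k]}\phi_{s,t}(\lambda_i)}{\prod_{i\in[k]\setminus S}\phi_{s,t}(\lambda_i)}.$$

Apart from $x_t$, the numerator and the denominator involve equally many eigenvalues. Pair them. In each pair, the eigenvalue in the numerator is positive and is the larger one. Apply (5.5) to all nonnegative eigenvalues that occur, and use that $d_r$ is nonnegative and nondecreasing. This gives

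$$\log\frac{Q_t}{Q_s}\le-\sum_{s\le r<t}d_r(x_t)-\sum_{i\notin S_t,\ \lambda_i<0}\log\phi_{s,t}(\lambda_i)+C_2\Lambda^2\Big(\sqrt{(t-s)\sqrt{x_t}}+1\Big), \tag{5.11}$$

where $C_2$ is absolute. All terms in the two sums are nonnegative.

*Step 2. Few times have $x_t>D_0$.* We may assume that $Q_t>e^{-TG}Q_0$ for all $t\le T$, for otherwise (5.9) finishes the proof. Let $D=2^mD_0<1$ with an integer $m\ge0$, and put

$$Y=TG+2C_2\Lambda^2\big(\sqrt{T\sqrt D}+1\big).$$

We show that every $t\in[1,T]$ with $D<x_t\le2D$ is marked for these $D$ and $Y$.

By (5.10), $\theta_t\le3D$. By (5.11) with $s=0$, each of the two sums there is at most $Y$. Together with (5.4), this yields $\Gamma_t\le Y$. If $S_t$ omits an index of $J$, it also yields $W_t\le Y$.

If instead $S_t\supset J$, let $y\in\mathcal K_{k+1}(v_t)$ have component $1$ at $x_t$ and component $0$ at the other indices of $S_t$. By Cramer's rule, the moduli of its nonzero components are ratios $\omega_t(S')/\omega_t(S_t)$ with distinct sets $S'$. Hence $\|y\|\le e^\Lambda$ and $r_t\ge e^{-\Lambda}$. In both cases, $t$ is marked.

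There are at most $2\log_2T+1$ values of $D$. Outside an event of probability at most $\delta/2$, the bound of Lemma 5.3 holds for all of them. Summing geometric series and using (5.9), we find that the number of $t\in[1,T]$ with $x_t>D_0$ is at most

$$C\Lambda^{11}T\Big(\sqrt{\gamma/D_0}+(T\sqrt{D_0})^{-1/2}\Big)\le\frac{2C\Lambda^{11}T}{R}\le\varepsilon T,$$

provided that $C_1$ is large. Call the other times in $[1,T]$ *good*.

*Step 3. Damping at good times.* We claim that

$$d_r(x)\ge(1-3\varepsilon)G\qquad\text{if }\gamma\le x\le1\text{ and }\theta_r\le x+2h. \tag{5.12}$$

If $\theta_r\le x$, then $d_r(x)=g_{\theta_r}(0)\ge G$. Otherwise $d_r(x)$ is the integral over $[0,x]$ of the integrand in (5.3). Restrict it to $[x-\gamma,x]$ and translate this interval to $[0,\gamma]$. We obtain

$$d_r(x)\ge\int_0^\gamma\frac{dy}{\sqrt{(\gamma+2h-y)(1-y)}}=g_{\gamma+2h}(0)-g_{\gamma+2h}(\gamma)\ge G-2\sqrt{8h}.$$

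By (1.1), this proves (5.12).

Divide $(0,D_0]$ into $q\le R^4$ cells of length at most $h$, and put $t_0=0$. As long as there are good times after $t_i$, take the rightmost cell that contains $x_t$ for some good $t>t_i$. Let $t_{i+1}$ be the last good time at which $x_t$ lies in this cell. The selected cells move strictly to the left. The construction therefore ends after at most $q$ steps, at the last good time $t_*$.

At every good time $r$ with $t_i<r<t_{i+1}$, inequality (5.10) gives $\theta_r\le x_{t_{i+1}}+2h$. Thus (5.12) applies with $x=x_{t_{i+1}}$. The total number of such times is at least $T-\varepsilon T-q\ge(1-2\varepsilon)T$. Adding (5.11) over the intervals $[t_i,t_{i+1}]$ and using the Cauchy–Schwarz inequality, we get

$$\log\frac{Q_{t_*}}{Q_0}\le-(1-5\varepsilon)TG+C_2\Lambda^2\Big(\sqrt{qT\sqrt{D_0}}+q\Big).$$

Since $C_2\Lambda^2\le R$, the last term is at most $R^{7/2}(T\sqrt\gamma)^{1/2}+R^5$. By (5.9), this does not exceed $2T\sqrt\gamma/R\le\varepsilon TG$. The second inequality in (5.9) now gives $Q_{t_*}\le\gamma e^{-(1-7\varepsilon)TG}Q_0$. □

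*Proof of Theorem 5.1.* Let $\chi(x)=\prod_{i\le k}(x-\lambda_i)$. Keeping only the sets $S\supset[k]$ in the definition of $Q_t$ gives

$$Q_t\ge\mu([k];v)\,\|\chi(A)v_t\|.$$

The number $Q_0$ is the volume spanned by $v,\dots,A^{k-1}v$ and $\chi(A)v$. The first $k$ of these vectors span the volume $\nu(v)\mu([k];v)$, so

$$Q_0\le\nu(v)\,\mu([k];v)\,\|\chi(A)v\|.$$

Since $\lambda_j=0$, we have $v_t(j)=v(j)$ and $L_j(x)=\chi(x)/(x\chi'(0))$. The unwanted eigenvalues lie in $[\gamma,1]$. Therefore (2.4) yields

$$\frac{E_j(v_t)}{E_j(v)}\le\frac{\|\chi(A)v_t\|}{\gamma\,\|\chi(A)v\|}\le\frac{\nu(v)\,Q_t}{\gamma\,Q_0},$$

and Proposition 5.4 completes the proof. □

The close relation between the IRL method and Richardson iteration is pointed out in [5]. In our setting, Richardson iteration is the case $k=0$. To solve a positive definite system $Ax=f$ with solution $x_*$, consider

$$s_t=f-Ax_t,\qquad\theta_t=\frac{s_t^TAs_t}{s_t^Ts_t},\qquad x_{t+1}=x_t+\frac{s_t}{\theta_t+\xi_t(b-\theta_t)}, \tag{5.13}$$

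with independent arcsine variables $\xi_t$, stopping if $s_t=0$. The choice $\xi_t=0$ would give steepest descent. Thus (5.13) is steepest descent with randomly shortened steps.

**Corollary 5.5.** *Let $A$ be symmetric of order $n\ge2$, with spectrum in $[b/\kappa,b]$, where $b>0$ and $\kappa\ge2$. Let $T\ge T_0$, with $k=0$ and $\gamma=1/\kappa$ in (5.1). For every $x_0$, the errors $\|x_t-x_*\|_A$ of (5.13) are nonincreasing, and with probability at least $1-\delta$,*

$$\|x_T-x_*\|_A\le\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{(1-\varepsilon)T}\|x_0-x_*\|_A.$$

*Proof.* The step length is positive and at most that of an exact line search, which gives monotonicity. Scale $b$ to $1$. If $As_0=s_0$, the iteration ends within one step. Otherwise (5.2) holds on the invariant subspace generated by $s_0$, and Proposition 5.4 applies with $Q_t=\|s_t\|$. Combine it with monotonicity and the inequalities $\|s_t\|\le\|x_t-x_*\|_A\le\gamma^{-1/2}\|s_t\|$. □

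## 6. Conclusion

The recurrence of shifts reported in [5] is shared, for suitable initial vectors, by every continuous deterministic rule without memory, and it limits such rules to a worst-case rate of order $p\gamma$. One random number per shift removes this limitation. With an upper bound for the spectrum and a free left endpoint, a Krylov subspace of dimension $k+1$ suffices to approach the optimal exponent, after a start-up time of order $\gamma^{-1/2}$ up to powers of $k$, $1/\varepsilon$ and logarithms.

The powers produced by our proof are large, so (5.1) describes the dependence on the gap and is not a practical estimate. We have not analyzed rounding errors, and we report no numerical experiments. Whether the parameter-free Algorithm 4.1 satisfies a bound like that of Theorem 5.1 remains open.
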